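# Compressed-History Mixing: Nonexpansive Fixed-Point Problems with Few Slow Modes in Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson mixing is effective when a fixed-point iteration is held back by a few slow modes, but it stores a long history. Short-term recurrences remove this cost for symmetric linear problems. We show that a long history of full vectors can also be avoided for nonlinear, nonsymmetric problems.

Let $g:\mathbb R^d\to\mathbb R^d$ be nonexpansive in the Euclidean norm, with a fixed point within distance $R$ of the starting point. Suppose that $g$ contracts by a constant factor along an unknown subspace of codimension $s$. Given $s$, $R$ and that factor, our randomized method finds, with high probability, a point with residual at most $\epsilon$. It uses $\tilde O(s^2)$ evaluations of $g$ and stores $O(d)+\tilde O(s^3)$ numbers, in exact real arithmetic. The number of evaluations is independent of $d$ and polylogarithmic in $R/\epsilon$. With the memory of $m\le s$ vectors it drops to $\tilde O(s^2/m)$. The guarantee is global and needs no differentiability, and the slow directions may change from point to point.

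## 1 Introduction

Anderson mixing (AM) (Anderson, 1965) accelerates an iteration $x_{i+1}=g(x_i)$ by extrapolating from stored differences of iterates and residuals. On linear problems, full-memory AM is essentially GMRES (Walker & Ni, 2011). GMRES needs roughly one extra step for each eigenvalue outside a cluster (Campbell et al., 1996). Thus AM can remove $s$ slow modes however slow they are, at the price of storing at least $s$ vectors of length $d$.

Wei, Bao & Liu (2022) asked whether this memory is necessary. Their short-term recurrence method, ST-AM, keeps two corrected pairs of vectors and reproduces full-memory AM on strongly convex quadratics. For general nonlinear maps their guarantee is local, and its worst-case rate is that of the plain iteration. Later results for short recurrences improve the rate but require a symmetric Jacobian and a starting point near the solution (Wei et al., 2023).

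This leaves the main question open for the problems on which AM is usually run. *Can a method with $O(d)$ memory remove the slow modes of a nonlinear, nonsymmetric map?* We answer it for nonexpansive maps. In place of a few complete historical vectors, we keep a small random fraction of every vector that reveals a slow mode. Our contributions are as follows.

1. We introduce compressed-history mixing (CHM). For nonexpansive maps with $s$ slow modes, in the sense of Assumption 2 with fixed constants, it needs $\tilde O(s^2/m)$ evaluations and $O(md)+\tilde O(s^3)$ memory (Theorem 1). The method is given bounds on the parameters but not the slow subspace.
2. With the memory of $O(s)$ vectors, CHM is deterministic and needs $\tilde O(s)$ evaluations. For small $\epsilon$ this is optimal among deterministic methods, up to logarithmic factors. We know of no earlier dimension-free bound polynomial in $s$ and $\log(1/\epsilon)$ under our assumptions, even with unlimited memory.
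3. Compressed vectors control a nonlinear map only at coarse scales. We show that coarse control suffices to produce cutting planes of arbitrarily high accuracy (Proposition 1).

For fixed constants in Assumption 2, the bounds compare as follows.

| Method | Evaluations | Stored numbers |
|---|---|---|
| Halpern iteration | $O(R/\epsilon)$ | $O(d)$ |
| Plain iteration, if $g$ is a $q$-contraction | $O(\log(2R/\epsilon)/(1-q))$ | $O(d)$ |
| Cutting planes in $\mathbb R^d$ | $\tilde O(d)$ | $O(d^2)$ |
| CHM, least memory | $\tilde O(s^2)$ | $O(d)+\tilde O(s^3)$ |
| CHM, no compression | $\tilde O(s)$ | $O(sd)$ |

## 2 Related Work

Short recurrences for AM are studied by Wei, Bao & Liu (2022), Wei et al. (2023) and Tang et al. (2024). Exact short recurrences are rare for nonsymmetric matrices (Faber & Manteuffel, 1984). For symmetric matrices, the known finite-precision bounds can lose the benefit of having few eigenvalues (Musco et al., 2018). Globally, undamped windowed AM can diverge from suitable initial windows, even on strongly convex problems (Quartz et al., 2026).

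The closest classical method is the recursive projection method of Shroff & Keller (1993). It identifies a slow subspace, stores a full basis of it, and has a local theory. Liu et al. (2023) learn outlying directions adaptively for quadratic and Hessian-Lipschitz minimization. Feinberg et al. (2023) keep a low-rank summary made of full vectors. Modoranu et al. (2024) sparsify the gradient history of full-matrix preconditioners, with strong experimental results and a partial analysis.

For general nonexpansive maps, the dimension-free rate $R/\epsilon$ is optimal for deterministic methods (Lieder, 2021; Park & Ryu, 2022). Cutting planes give logarithmic dependence on $\epsilon$ in small dimension (Sikorski et al., 1993). Gladin et al. (2021) nest cutting planes and gradient methods when a splitting of the variables is known. The memory lower bounds of Marsden et al. (2022) and Yu & Blanchard (2026) concern problems without a bound on the number of hard directions.

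We borrow several tools.

- The sketch is a subsampled randomized transform (Ailon & Chazelle, 2009), applied to a net of a low-dimensional set as in Baraniuk & Wakin (2009).
- Averaging residuals taken at different points is the idea behind enlargements of monotone operators (Burachik et al., 1999).
- Our cancellation loop is related to von Neumann's algorithm, which converges linearly under an interiority condition (Epelman & Freund, 2000).

## 3 Methodology

All norms are Euclidean. We write $h(x)=x-g(x)$ for the residual and take the origin as the starting point. Memory is counted in real numbers, and arithmetic is exact.

### 3.1 Maps with few slow modes

**Assumption 1.** *The map $g:\mathbb R^d\to\mathbb R^d$ satisfies $\|g(x)-g(y)\|\le\|x-y\|$ for all $x,y$. It has a fixed point $x^*$ with $\|x^*\|\le R$.*

Expanding the square shows that

$$\langle h(x)-h(y),x-y\rangle\ge\tfrac12\|h(x)-h(y)\|^2 .\tag{1}$$

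In particular, $h$ is 2-Lipschitz, and

$$\langle h(x),x^*-x\rangle\le-\tfrac12\|h(x)\|^2 .\tag{2}$$

**Assumption 2.** *There are constants $a,b\ge1$ and a subspace $U$ of dimension at most $s$, where $s\ge 1$, such that for all $x,y$*

$$\|x-y\|\le a\|P_U(x-y)\|+b\|h(x)-h(y)\|.\tag{3}$$

*Here $P_U$ is the orthogonal projector onto $U$.*

**Remark 1.** Condition (3) says that the residual and $s$ unknown linear coordinates determine a point stably. It resembles the determining modes of Foias & Prodi (1967). It holds with $a=b=1/(1-\theta)$ if $g$ is nonexpansive and is a $\theta$-contraction along $U^\perp$ (Section 4). The subspace $U$ need not be invariant and need not contain the slow directions.

Fix a target $0<\epsilon\le R$. All algorithms below stop as soon as they evaluate a point with $\|h(x)\|\le\epsilon$.

### 3.2 Mixing on a slice

The history is a matrix $W=(w_1,\dots,w_j)$ with orthonormal columns, where $j\le n$ and $n$ is fixed in Section 3.3. Put $P=I-WW^{\rm T}$. A vector $c\in\mathbb R^n$ defines the *slice*

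$$X=\{x:\ \langle w_i,x\rangle=c_i\ \text{ for } i\le j\}.$$

As in AM, we separate the choice of the historical coefficients $c$ from the mixing steps. A cutting-plane method will choose $c$, and mixing takes place inside $X$.

Let $\Lambda\ge1$ and $\tau=1/(128\Lambda^2)$. For an anchor $y\in X$ and a target $t\in{\rm range}(P)$, define the defect

$$e(x)=Ph(x)-t+\tau(x-y).\tag{4}$$

The routine ${\rm Mix}(y,t,\eta)$ starts at $x=y$ and repeats

$$x\leftarrow x-\frac{e(x)}{1+\tau}\qquad\text{(Mixing step)}$$

until $\|e(x)\|\le\eta$. It then returns $x$.

We call two points $x,y$ a *slow pair* if

$$\|x-y\|>\Lambda\max\{\|h(x)\|,\|h(y)\|\}.\tag{5}$$

Algorithm 1 either finds a slow pair in the slice or cuts off $c$.

**Algorithm 1** ${\rm Slice}(W,c)$

1. Set $y=\sum_{i\le j}c_iw_i$.
2. *Centering.* Repeat the following.
   - Compute $x={\rm Mix}(y,0,\tau\Lambda\|h(y)\|)$.
   - If $(x,y)$ is slow, return the secant $x-y$.
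   - If $\|h(x)\|\ge\frac12\|h(y)\|$, leave the loop. Otherwise set $y=x$.
3. Set $\bar x=x$, $\ \delta=\|h(\bar x)\|$, $\ \alpha=\delta/(16\Lambda)$ and $z=h(\bar x)$.
4. *Cancellation.* While $\|Pz\|>\delta^2/(8(R+\|\bar x\|))$, do the following.
   - Compute $x={\rm Mix}(\bar x,-\alpha Pz/\|Pz\|,\alpha/4)$.
   - If $(x,\bar x)$ is slow, return the secant $x-\bar x$.
   - Set $z\leftarrow z+(\|Pz\|/\alpha)\,h(x)$.
5. Return the cut $v=(W^{\rm T}z,0,\dots,0)\in\mathbb R^n$.

**Proposition 1.** *Suppose that Assumption 1 holds and $\|c\|\le2R$. Algorithm 1 calls ${\rm Mix}$ at most $O(\log(2\Lambda R/\epsilon))$ times, and each call uses $O(\Lambda^2\log(2\Lambda))$ evaluations. Unless it stops at a point with residual at most $\epsilon$, it returns one of the following.*

*(i) A secant $x-y\perp{\rm range}(W)$, where $(x,y)$ is a slow pair and both points lie within $2^{17}\Lambda^3R$ of $x^*$.*

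*(ii) A nonzero $v$ such that $\langle v,c'-c\rangle\le0$ for every $c'\in\mathbb R^n$ whose first $j$ coordinates are within distance $\epsilon/24$ of $W^{\rm T}x^*$.*

The proof is in Appendix B.1.

**Remark 2.** The obvious way to get a cut is to solve $Ph(x)=0$ on the slice and apply (2). This requires high accuracy, and the slice equation may be as degenerate as the original one (see example III in Section 4). Algorithm 1 never solves it accurately. It reaches prescribed small values of $Ph$ to within 50%, and adds the resulting residuals with positive weights. The component $Pz$ of the sum then halves at every pass.

### 3.3 The compressed history

Fix a failure probability $\zeta\in(0,1)$ and put

$$n=\lceil9a^2s\rceil,\qquad R'=2^{17}(120ab\sqrt n)^3R,$$

$$I=\lceil\log_2(2R'/\epsilon)\rceil,\qquad M=4I(1+aR'/\epsilon)^{2s}.$$

For a memory parameter $m\in[1,n]$, set

$$k_0=\lceil300a^2\log(4dM/\zeta)\log(4M/\zeta)\rceil,\qquad k=\min\{d,\max\{\lceil md/n\rceil,k_0\}\},$$

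$$\rho=k/d,\qquad\Lambda=120ab/\sqrt\rho .\tag{6}$$

Note that $\rho\ge m/n\ge1/n$, so $2^{17}\Lambda^3R\le R'$.

The sketch is $\Pi=SFD\in\mathbb R^{k\times d}$. Here $D$ is a diagonal matrix of independent random signs, $F$ is the orthogonal discrete cosine transform, and $S$ selects $k$ coordinates uniformly without replacement. If $k=d$, we take $\Pi$ to be the identity. In both cases $\Pi$ has orthonormal rows.

When Algorithm 1 returns a secant $\Delta$, we store only

$$p_{j+1}=\Pi\Delta/\|\Pi\Delta\|\in\mathbb R^k .\tag{7}$$

The history vector $w_{j+1}=\Pi^{\rm T}p_{j+1}$ is never stored. Since $\langle\Pi\Delta,p_i\rangle=\langle\Delta,w_i\rangle=0$ for $i\le j$, the $p_i$ are orthonormal, and so are the $w_i$.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold. With probability at least $1-\zeta$, the following holds simultaneously for all slow pairs $(x,y)$ that lie within $R'$ of $x^*$ and have residuals larger than $\epsilon$. The vector $\Pi(x-y)$ is nonzero, and the cosine of its angle with the subspace $\Pi U$ exceeds $1/(3a)$.*

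The proof is in Appendix B.2.

**Remark 3.** The vector $w_i$ is a poor approximation of the secant $\Delta$: the cosine between them is of order $\sqrt\rho$. We use $w_i$ only to measure the coordinate $\langle w_i,x\rangle$. The loss of information is paid for by the factor $1/\rho$ in the number of mixing steps.

### 3.4 The compressed-history mixing method

We use Vaidya's cutting-plane method in the form given in Appendix A. It runs in dimension $n$, on the box $[-2R,2R]^n$, with target radius $\epsilon/24$. Coordinates of $c$ beyond the current $j$ are ignored, so the method need not restart when the history grows.

**Algorithm 2** CHM

1. Draw $\Pi$ and start with an empty history.
2. For each point $c$ proposed by the cutting-plane method, do the following.
   - If $\|c\|>2R$, answer with $v=c$.
   - Otherwise call ${\rm Slice}(W,c)$ repeatedly until it returns a cut $v$, and answer with $v$.
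   - Whenever it returns a secant $\Delta$, report failure if $\Pi\Delta=0$ or $j=n$. Otherwise enlarge the history by (7).

Write $\ell=1+\log(sabR/\epsilon)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $1\le m\le n$. With probability at least $1-\zeta$, CHM returns a point $x$ with $\|g(x)-x\|\le\epsilon$. In every run it uses at most*

$$O\!\left(a^6b^2\,\frac{s^2}{m}\,\ell^2\log(2sab)\right)\tag{8}$$

*evaluations of $g$, and stores*

$$O\!\left(md+a^4s^3\big(\ell+\log(d/\zeta)\big)^2\right)\tag{9}$$

*numbers. For $m=n$ the method is deterministic and always succeeds.*

**Theorem 2.** *Suppose in addition that $h=\nabla f$ for a convex function $f$. If ${\rm Mix}$ is implemented by Nesterov's accelerated method, then Theorem 1 holds with (8) replaced by*

$$O\!\left(a^4b\,s^{3/2}m^{-1/2}\,\ell^2\log(2sab)\right).$$

The proofs are in Appendix B.3. If $g$ is a $q$-contraction, then $\|x-x^*\|\le\|h(x)\|/(1-q)$. The contraction factor therefore affects the cost of reaching a given distance to $x^*$ only through $\log(1/(1-q))$.

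**Remark 4.** For $m=n$ and fixed $a,b$, the bound (8) is $\tilde O(s)$. Park & Ryu (2022) show that every deterministic method with $N$ evaluations leaves a residual of order $R/N$ on some nonexpansive map in dimension $O(N)$. Any nonexpansive map $T$ on $\mathbb R^s$ extends to $g(u,u')=(T(u),0)$, which satisfies (3) with $a=b=1$. Hence deterministic methods need $\Omega(s)$ evaluations once $\epsilon$ is below a small multiple of $R/s$, whatever their memory.

**Remark 5.** Applying $P$ takes $O(d\log d+nk)$ operations. For $m=1$ and large $d$, the overhead per evaluation is thus $O(d\log d)$. The total cost of the cutting-plane updates is polynomial in $n$ and $\ell$.

## 4 Applications

We verify Assumption 2 in three settings. In each, write $\Delta=x-y$, $\Delta g=g(x)-g(y)$ and $\Delta h=h(x)-h(y)$.

**(I) Contraction along a subspace of finite codimension.** Let $g$ be nonexpansive, and suppose that $\|\Delta g\|\le\theta\|\Delta\|$ whenever $\Delta\perp U$, where $\theta<1$. Passing from $y$ to $x$ through $y+P_U\Delta$ gives $\|\Delta g\|\le\|P_U\Delta\|+\theta\|\Delta\|$. Since $\|\Delta\|\le\|\Delta g\|+\|\Delta h\|$, condition (3) holds with $a=b=1/(1-\theta)$.

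This covers every map $g(x)=\phi(Kx)$ where $\phi$ is 1-Lipschitz, $\|K\|\le1$, and at most $s$ singular values of $K$ exceed $\theta$. Two examples follow.

- A deep equilibrium layer (Bai et al., 2019) with such a weight matrix and a 1-Lipschitz activation.
- The proximal gradient map with step $1/L$ for a quadratic plus any proper closed convex function. Here the Hessian satisfies $0\preceq A\preceq LI$ and has at most $s$ eigenvalues below $(1-\theta)L$.

**(II) Affine maps.** Suppose that $g$ is affine and $I-g'$ has at most $s$ singular values below $\gamma\le1$. Let $U$ be spanned by the corresponding right singular vectors. Then $\|\Delta-P_U\Delta\|\le\|\Delta h\|/\gamma$, so (3) holds with $a=1$ and $b=1/\gamma$. Normality is not needed.

**(III) A slow direction that moves.** Write $v=(v_1,v')$ and $\psi(v')=\sqrt{1+\|v'\|^2}-1$. Let $h$ be the proximal map of $v\mapsto\max\{0,v_1+\psi(v')\}$. Then $g=I-h$ is nonexpansive and fixes the origin.

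Every $x$ has the form $x=v+\lambda(1,\nabla\psi(v'))$ with $v=h(x)$ and $\lambda\in[0,1]$. Comparing first coordinates of two such points gives $|\Delta\lambda|\le|\Delta_1|+\|\Delta h\|$. Since $\nabla\psi$ is bounded by 1 and is 1-Lipschitz, it follows that

$$\|\Delta\|\le2|\Delta_1|+3\|\Delta h\|.$$

So (3) holds with $s=1$.

On the other hand, if $v_1=-\psi(v')$, then $h$ is constant on the segment obtained by varying $\lambda$. The directions $(1,\nabla\psi(v'))$ of these segments generate an open cone in $\mathbb R^d$. No proper subspace contains all of them. Moreover, the orthogonal complement of any $w=(w_1,w')$ with $|w_1|<\|w'\|$ contains one of them.

## 5 Conclusion

For nonexpansive maps with few slow modes, a dimension-free complexity that is polylogarithmic in the accuracy does not require a long history of full vectors. When $d$ is large, a constant number of vectors' worth of memory suffices, at the cost of a factor $\tilde O(s)$ in evaluations.

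The result has limits. CHM is a new method, and nothing here improves the guarantees for ST-AM itself. The constants are large, and we give no experiments or rounding-error analysis. We have not proved that the trade-off $s^2/m$ is optimal for small $m$. We also do not know whether the projector $P_U$ in (3) can be replaced by a nonlinear Lipschitz map into $\mathbb R^s$.

## A Additional Preliminaries

**Cutting planes** (Vaidya, 1996; see also Bubeck, 2015, Section 2.3). *Given $n\ge1$ and $0<r<B$, there is a deterministic procedure with the following behaviour. In each round it proposes a point $c\in\mathbb R^n$ and receives a nonzero $v\in\mathbb R^n$. After $O(n\log(2nB/r))$ rounds, no ball of radius $r$ inside $[-B,B]^n$ lies in all the half-spaces $\{c':\langle v,c'-c\rangle\le0\}$. The procedure stores $O(n^2)$ numbers and uses a number of operations polynomial in $n$ and $\log(B/r)$.*

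The next lemma is the standard estimate for the sketch. We include the short proof.

**Lemma 1.** *Let $\mathcal V\subset\mathbb R^d$ be a fixed set of at most $M$ vectors, and let $\xi=1/(5a)$. With probability at least $1-\zeta$,*

$$(1-\xi)\rho\|u\|^2\le\|\Pi u\|^2\le(1+\xi)\rho\|u\|^2\qquad\text{for all }u\in\mathcal V.\tag{10}$$

*Proof.* The case $k=d$ is trivial, so assume $k\ge k_0$. We may take the vectors to be unit vectors.

The entries of $F$ are at most $\sqrt{2/d}$ in absolute value. Hoeffding's inequality gives

$$\Pr\big(d\,(FDu)_i^2>\beta\big)\le2e^{-\beta/4}.$$

Take $\beta=4\log(4dM/\zeta)$. With probability at least $1-\zeta/2$, all the numbers $d\,(FDu)_i^2$, for $u\in\mathcal V$ and $i\le d$, lie in $[0,\beta]$.

Condition on such a $D$. For each $u$ these $d$ numbers have mean 1, and $\|\Pi u\|^2/\rho$ is the mean of a sample of $k$ of them. Chernoff's bound also holds for sampling without replacement (Hoeffding, 1963). So the sample mean differs from 1 by more than $\xi$ with probability at most

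$$2\exp\big(-k\xi^2/(3\beta)\big)\le\zeta/(2M).$$

A union bound over $\mathcal V$ completes the proof. ∎

## B Proofs

### B.1 Mixing on a slice

**Lemma 2.** *Under Assumption 1, the iterates of ${\rm Mix}(y,t,\eta)$ stay in $X$, and $\|e\|$ decreases by a factor of at least $1+\tau$ at each step. Moreover, every $x\in X$ with $\|e(x)\|\le\eta$ satisfies*

$$\|x-y\|\le\frac{\|e(y)\|+\eta}{\tau},\qquad\|h(x)-h(y)\|^2\le\frac{(\|e(y)\|+\eta)^2}{2\tau}.\tag{11}$$

*Proof.* The defect lies in ${\rm range}(P)$, so the iterates stay in $X$. For two points of $X$ with difference $\Delta$, we have $P\Delta=\Delta$. Inequality (1) then gives

$$\|\Delta-P\Delta h\|^2=\|\Delta\|^2-2\langle\Delta,\Delta h\rangle+\|P\Delta h\|^2\le\|\Delta\|^2.$$

The mixing step is the map $x\mapsto(x-Ph(x)+t+\tau y)/(1+\tau)$. It is therefore a contraction of $X$ with factor $1/(1+\tau)$. Its displacement is $-e(x)/(1+\tau)$, which proves the decrease of $\|e\|$.

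Now take $\Delta=x-y$. By (1) and (4),

$$\tfrac12\|\Delta h\|^2+\tau\|\Delta\|^2\le\langle e(x)-e(y),\Delta\rangle\le(\|e(y)\|+\eta)\|\Delta\|.$$

Dropping the first term gives the first bound in (11). Moving $\tau\|\Delta\|^2$ to the right and maximizing over $\|\Delta\|$ gives the second. ∎

***Proof of Proposition 1.*** Assume that every evaluated point has residual larger than $\epsilon$. All points lie in $X$, so any returned secant is orthogonal to ${\rm range}(W)$.

*Centering.* The first anchor has $\|y\|\le2R$, so $\|h(y)\|\le2\|y-x^*\|\le6R$. Each new anchor has less than half the residual of the previous one. Hence there are at most $1+\log_2(6R/\epsilon)$ passes. Each call must reduce $\|e\|$ by a factor of at most $1/(\tau\Lambda)=128\Lambda$. By Lemma 2, this takes $O(\tau^{-1}\log(2\Lambda))$ evaluations.

Suppose that the loop ends without a slow pair. In the last pass, $\|h(y)\|\le2\delta$, and the failure of (5) gives $\|\bar x-y\|\le2\Lambda\delta$. By (4) with $t=0$,

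$$\|Ph(\bar x)\|\le\tau\Lambda\|h(y)\|+\tau\|\bar x-y\|\le4\tau\Lambda\delta=\alpha/2.\tag{12}$$

*One cancellation pass.* Let $t=-\alpha Pz/\|Pz\|$, and let $x$ be the point returned by ${\rm Mix}$. By (12), the initial defect $Ph(\bar x)-t$ has norm at most $3\alpha/2$. The call therefore takes $O(\tau^{-1})$ evaluations.

Since $\alpha^2/\tau=\delta^2/2$, the bound (11) gives

$$\|h(x)-h(\bar x)\|^2\le\frac{(7\alpha/4)^2}{2\tau}\le\delta^2 .$$

Hence $\|h(x)\|\le2\delta$.

If $(x,\bar x)$ is not slow, then $\|x-\bar x\|\le2\Lambda\delta$. Using $2\tau\Lambda\delta=\alpha/4$, we obtain

$$\|Ph(x)-t\|\le\|e(x)\|+\tau\|x-\bar x\|\le\alpha/2.\tag{13}$$

In particular, $\|Ph(x)\|\le3\alpha/2$. Since $x-\bar x\in{\rm range}(P)$, inequality (2) yields

$$\langle h(x),x^*-\bar x\rangle\le\langle Ph(x),x-\bar x\rangle\le\frac{3\alpha}2\cdot2\Lambda\delta=\frac{3\delta^2}{16}.\tag{14}$$

*The sum of the residuals.* Let $z_0=h(\bar x),z_1,\dots$ be the successive values of $z$. Let $x_i$ and $t_i$ be the point and target of pass $i$, and put $\lambda_i=\|Pz_i\|/\alpha$. Then $Pz_i=-\lambda_it_i$, so

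$$Pz_{i+1}=\lambda_i\big(Ph(x_i)-t_i\big).$$

By (13), $\|Pz_{i+1}\|\le\|Pz_i\|/2$. Together with (12), this gives $\lambda_i\le2^{-i-1}$ and $\sum_i\lambda_i\le1$. It also shows that the loop ends within $1+\log_2((R+\|\bar x\|)/\epsilon)$ passes.

The final vector is $z=h(\bar x)+\sum_i\lambda_ih(x_i)$. It satisfies $\|z\|\le3\delta$. By (2) at $\bar x$ and by (14),

$$\langle z,x^*-\bar x\rangle\le-\frac{\delta^2}2+\frac{3\delta^2}{16}\le-\frac{\delta^2}4 .$$

The stopping rule gives $|\langle Pz,x^*-\bar x\rangle|\le\delta^2/8$. Since $z-Pz=WW^{\rm T}z$, we conclude that

$$\langle W^{\rm T}z,\;W^{\rm T}x^*-W^{\rm T}\bar x\rangle\le-\delta^2/8 .$$

Thus $v\ne0$, and $\|v\|\le3\delta$. The vector $W^{\rm T}\bar x$ consists of the first $j$ coordinates of $c$. For $c'$ as in (ii),

$$\langle v,c'-c\rangle\le-\frac{\delta^2}8+3\delta\cdot\frac{\epsilon}{24}<0,$$

because $\delta>\epsilon$.

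*Location of the points.* By (11), a centering pass moves by at most $2\|h(y)\|/\tau$. These distances sum to at most $24R/\tau$. So all anchors and returned points of the centering loop lie within $25R/\tau$ of $x^*$. Likewise $R+\|\bar x\|\le25R/\tau$, and $\delta\le50R/\tau$.

A cancellation pass returns a point within $7\alpha/(4\tau)=14\Lambda\delta$ of $\bar x$. Hence every point tested in (5) lies within

$$725\Lambda R/\tau\le2^{17}\Lambda^3R$$

of $x^*$. This proves (i), and bounds the total number of passes by $O(\log(2\Lambda R/\epsilon))$. ∎

### B.2 The compressed history

***Proof of Proposition 2.*** We first build nets that do not depend on $\Pi$. For $i=1,\dots,I$, put $\delta_i=2^i\epsilon$ and

$$Z_i=\{x:\ \|x-x^*\|\le R',\ \|h(x)\|\le\delta_i\}.$$

Let $N_i\subset Z_i$ be a maximal set whose projections onto $U$ are pairwise more than $b\delta_i/a$ apart. Comparing volumes in $U$ gives $|N_i|\le(1+aR'/\epsilon)^s$. By maximality and (3), every $x\in Z_i$ has a point $x'\in N_i$ with

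$$\|x-x'\|\le a\cdot\frac{b\delta_i}{a}+b\cdot2\delta_i=3b\delta_i.\tag{15}$$

Consider each $i$ and each difference $\Delta'$ of two points of $N_i$ with $P_U\Delta'\ne0$. Define

$$u=P_U\Delta'/\|P_U\Delta'\|,\qquad\omega=\Delta'/\|\Delta'\|.$$

Let $\mathcal V$ consist of all the vectors $u$, $\omega$, $u+\omega$ and $u-\omega$ obtained in this way. Then $|\mathcal V|\le M$. By Lemma 1, the event (10) has probability at least $1-\zeta$, and we assume that it holds. Polarization then gives

$$\langle\Pi u,\Pi\omega\rangle\ge\rho\big(\langle u,\omega\rangle-\xi\big),\qquad\|\Pi u\|,\ \|\Pi\omega\|\le1.1\sqrt\rho .\tag{16}$$

Now let $(x,y)$ be a slow pair as in the proposition. Put $\Delta=x-y$ and $\delta=\max\{\|h(x)\|,\|h(y)\|\}$. Since $\epsilon<\delta\le2R'$, some $i\le I$ satisfies $\delta\le\delta_i<2\delta$. By (5) and (6),

$$b\delta_i<\frac{2b\|\Delta\|}{\Lambda}=\frac{\sqrt\rho}{60a}\|\Delta\|.$$

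Choose $x',y'\in N_i$ as in (15), and put $\Delta'=x'-y'$. Then

$$\|\Delta-\Delta'\|\le\frac{\sqrt\rho}{10a}\|\Delta\|,\qquad0.9\|\Delta\|\le\|\Delta'\|\le1.1\|\Delta\|.\tag{17}$$

Applying (3) to $x'$ and $y'$ gives

$$a\|P_U\Delta'\|\ge\|\Delta'\|-2b\delta_i\ge0.86\|\Delta\|.$$

In particular $P_U\Delta'\neq0$, so (16) applies to this $\Delta'$. Using (16), (17) and $\|\Pi\|=1$,

$$\langle\Pi u,\Pi\Delta\rangle\ge\rho\big(\|P_U\Delta'\|-\xi\|\Delta'\|\big)-1.1\sqrt\rho\,\|\Delta-\Delta'\|\ge\frac{(0.86-0.22-0.11)\rho}{a}\|\Delta\|.$$

The right side equals $0.53\rho\|\Delta\|/a$, so $\Pi\Delta\ne0$. Also,

$$\|\Pi\Delta\|\le1.1\sqrt\rho\,\|\Delta'\|+\|\Delta-\Delta'\|\le1.31\sqrt\rho\,\|\Delta\|.$$

The cosine between $\Pi\Delta$ and $\Pi u\in\Pi U$ is therefore at least

$$\frac{0.53}{1.1\cdot1.31\,a}>\frac1{3a}.$$

This proves the proposition. ∎

### B.3 Proofs of the theorems

***Proof of Theorem 1.***

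*Number of rounds.* Suppose that $N$ rounds of the cutting-plane method have been completed, and that the history then has $J$ columns. Define

$$c^*=(\langle w_1,x^*\rangle,\dots,\langle w_J,x^*\rangle,0,\dots,0)\in\mathbb R^n .$$

Then $\|c^*\|\le R$, so the ball of radius $\epsilon/24$ around $c^*$ lies in $[-2R,2R]^n$.

History vectors never change once stored. By Proposition 1(ii), this ball lies in every half-space returned by Algorithm 1. It also lies in every half-space given by $v=c$ with $\|c\|>2R$. The cutting-plane bound in Appendix A now gives $N=O(n\ell)$.

At most $n+1$ calls of Algorithm 1 return a secant. So every run ends after $O(n\ell)$ calls, either with a point of residual at most $\epsilon$ or with a report of failure.

*Probability of failure.* Assume that the event of Proposition 2 holds. It covers all slow pairs at once, so it applies although the pairs found depend on $\Pi$. By Proposition 1(i), every returned secant satisfies its hypotheses. Hence $\Pi\Delta\ne0$.

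Suppose that a secant is returned when $j$ vectors are stored. Then (7) produces orthonormal vectors $p_1,\dots,p_{j+1}$. Let $Q$ be the orthogonal projector onto $\Pi U$. Bessel's inequality gives

$$\frac{j+1}{9a^2}<\sum_{i=1}^{j+1}\|Qp_i\|^2\le{\rm tr}\,Q\le s .$$

Thus $j+1<n$, and failure is never reported. If $m=n$, then $k=d$ and $\Pi$ is the identity, so the event always holds.

*Evaluations.* By Proposition 1, each call of Algorithm 1 uses $O(\ell\,\Lambda^2\log(2\Lambda))$ evaluations. We have

$$\Lambda^2=O(a^2b^2n/m),\qquad n=O(a^2s),\qquad\log(2\Lambda)=O(\log(2sab)).$$

Multiplying by the $O(n\ell)$ calls gives (8).

*Memory.* Algorithm 1 keeps a constant number of vectors of length $d$, and $\Pi$ is described by $O(d)$ numbers. The history takes $nk\le md+n+nk_0$ numbers. The cutting-plane method takes $O(n^2)$ numbers. Since $\log M=O(s\ell)$, we have

$$k_0=O\big(a^2s^2(\ell+\log(d/\zeta))^2\big).$$

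These bounds add up to (9). ∎

***Proof of Theorem 2.*** The defect (4) is the gradient, within $X$, of

$$x\mapsto f(x)-\langle t,x\rangle+\tfrac\tau2\|x-y\|^2 .$$

This function is $\tau$-strongly convex and $(2+\tau)$-smooth. Nesterov's method (Nesterov, 2004, Section 2.2) reduces the norm of its gradient by a factor $128\Lambda$ in $O(\Lambda\log(2\Lambda))$ evaluations. It stores a constant number of vectors.

Apart from its cost, the only property of ${\rm Mix}$ used above is that it returns some $x\in X$ with $\|e(x)\|\le\eta$. Hence the proof of Theorem 1 applies with $\Lambda^2$ replaced by $\Lambda$ in the evaluation count. Since $\Lambda=O(ab\sqrt{n/m})$, the stated bound follows. ∎
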